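# Tight Time Bounds for Payoff-only Multiagent Learning, Even When the Game Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds a learner that observes only its own payoffs needs in a repeated game with $n$ players, $k$ actions per player and payoffs in $[0,1]$. Against arbitrary adaptive opponents, its average payoff must come within $\epsilon$ of the opponent dependent minimax value of Banerjee and Peng, with probability $1-\delta$. For all sufficiently large $k$, all $n\ge2$ and all $\epsilon,\delta\le 1/20$, the worst-case answer is

$$\Theta\left(\frac{k}{\epsilon^2}\left[\ln\frac1\delta+\ln\min\Big\{k,\frac{n\ln k}{\epsilon}\Big\}\right]\right).$$

The answer is the same when the target is the best action in hindsight. For two players and fixed $\epsilon,\delta$ it is $\Theta(k\ln\ln k)$. The lower bound holds in one explicit game for each $k$ and $n$, which the learner may know completely. The upper bound is attained by a learner that knows neither the game nor $n$.

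## Introduction

An agent that learns among other agents may be ignorant of the game, of what the others are doing, or of both. Powers & Shoham (2005) gave payoff guarantees for a learner that has access to

**Assumption 1:** its own payoff matrix,

**Assumption 2:** the payoff matrices of the other players,

**Assumption 3:** the actions that the other players have taken,

**Assumption 4:** the payoffs that it has received.

Banerjee & Peng (2005) kept only Assumption 4. Against arbitrary opponents, their NoRA learners approach the *opponent dependent minimax* (ODMM) value. This is the most that one fixed policy could guarantee against all the policies that the opponents actually used. Their time bound is polynomial in $k\ln k$ and does not involve $n$.

We ask how far this can be improved. Is the factor $\ln k$ needed? Is the number of players really irrelevant? Would restoring some of the assumptions make learning faster? Put

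$$\Lambda=\ln\frac1\delta+\ln\min\Big\{k,\frac{n\ln k}{\epsilon}\Big\}.$$

For large $k$ and $\epsilon,\delta\le1/20$, we prove that

**Result 1:** $\Omega(k\Lambda/\epsilon^2)$ rounds are necessary, even under Assumptions 1, 2 and 4 (Theorem 3), and

**Result 2:** $O(k\Lambda/\epsilon^2)$ rounds are sufficient under Assumption 4 alone (Theorem 2).

So in the worst case, full knowledge of the game saves at most a constant factor. The number of players does matter, as Table 1 shows.

Table 1: Learning time for fixed $\epsilon,\delta\le 1/20$ and large $k$, whether or not the game is known.

| Players | Rounds |
|---|---|
| $2\le n\le\ln k$ | $\Theta(k\ln\ln k)$ |
| $\ln k\le n\le k$ | $\Theta(k\ln n)$ |
| $n\ge k$ | $\Theta(k\ln k)$ |

The hardest case of Result 1 has two players. Nothing can be hidden in the matrix, and the opponent has only $k$ actions. We construct a $k\times k$ matrix with about $\sqrt{\ln k}$ large groups of rows. The opponent can pick at most one row from each group and raise all of their expected payoffs by a constant, while leaving the payoff distribution of every other row *exactly* unchanged.

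## Multiagent Reinforcement Learning

Let $A$ be the learner's set of $k\ge2$ actions, and let $B$ be the set of $k^{n-1}$ joint actions of its opponents. We write $\Delta(\cdot)$ for the distributions on a set and $\mathbf 1_S$ for the indicator vector of $S$.

**Definition 1** *The learner's game is a matrix $\mathbf R\in[0,1]^{A\times B}$. In round $t$ the opponents choose $\rho^t\in\Delta(B)$ as a function of all earlier actions, and the learner chooses $\pi^t\in\Delta(A)$. Actions $a_t\sim\pi^t$ and $b_t\sim\rho^t$ are drawn independently. The learner receives and observes $x_t=R(a_t,b_t)$. Its average payoff after $T$ rounds is $\bar x$.*

Our upper bounds allow correlated opponents. In our lower bounds only one opponent randomizes.

**Definition 2** *The minimax, ODMM and hindsight values are*

$$V_{MM}=\max_{u\in\Delta(A)}\min_{\rho\in\Delta(B)}u\mathbf R\rho,\qquad V_{ODMM}=\max_{u\in\Delta(A)}\min_{t\le T}u\mathbf R\rho^t,\qquad V_H=\max_{i\in A}\frac1T\sum_{t\le T}R(i,b_t).$$

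The *learning time* for a target $V$ is the least $T_0$ with the following property. For each $T\ge T_0$, some learner achieves $\bar x\ge V-\epsilon$ with probability at least $1-\delta$, in every game and against all opponents.

We have $V_{ODMM}\le\max_i\frac1T\sum_t(\mathbf R\rho^t)_i$. The Azuma–Hoeffding inequality and a union bound therefore give, for $\xi>0$,

$$P(V_{ODMM}>V_H+\xi)\le k e^{-2\xi^2T}.\tag{1}$$

**Definition 3** *The regret relative to $u\in\Delta(A)$ on a set of rounds $I$ is*

$$\mathcal R_I(u)=\sum_{t\in I}\Big(\sum_iu_iR(i,b_t)-x_t\Big).$$

*We write $\mathcal R_I(i)$ when $u$ is the pure policy $i$.*

## Related Work

Learning from payoffs alone is an adversarial bandit problem. Exp3.P (Auer *et al.* 2002), suitably tuned, and Exp3-IX (Neu 2015) reach $V_H-\epsilon$ in $O(k\ln(k/\delta)/\epsilon^2)$ rounds. To our knowledge this was also the best bound against adaptive opponents in games with $k$ actions per player. For reward sequences fixed in advance, the $\ln k$ can be removed (Audibert & Bubeck 2010) but the $\ln(1/\delta)$ cannot (Gerchinovitz & Lattimore 2016). Liu *et al.* (2026) study the counterpart of ODMM in Markov games, under the name empirical Nash value.

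The closest work is that of Bacchiocchi, Cesari, & Colomboni (2026), who prove that $\ln k$ is necessary against an adaptive adversary with unrestricted reward vectors. Their adversary gives a bonus to a hidden constant fraction of the arms, and withdraws it from any arm that is played too often. Our Lemma 3 uses this strategy, along with their idea of comparing instances that differ in one favored arm. However, their adversary needs reward vectors for exponentially many sets of arms, and a game with few players does not supply them. Theorem 2 shows that their bound fails in such games when $\epsilon$ and $\delta$ are fixed. Our contributions are the game of Lemma 2, which shows how much of the difficulty survives, and the argument of Theorem 2, which shows that no more does.

Our learner is built from known parts:

- Tsallis regularization (Audibert & Bubeck 2010; Abernethy, Lee, & Tewari 2015);
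- implicit exploration (Neu 2015);
- a floor on the probabilities, as in tracking algorithms (Herbster & Warmuth 2001).

Its analysis uses sparse approximation of mixed policies (Althöfer 1994) and comparison with a top quantile of actions (Chaudhuri, Freund, & Hsu 2009). The hard game uses Riesz products (Zygmund 1959) and the inner product bent function (Rothaus 1976).

## A No-regret Algorithm with a Floor

Given $\epsilon\le1/2$, set

$$\kappa=\epsilon/21,\qquad \gamma=\kappa/k,\qquad \alpha=1/\ln(1/\kappa)<1/2,\qquad \eta=\gamma k^{\alpha}.$$

Let $D$ be the Bregman divergence of $\Psi(\pi)=-\sum_i\pi_i^{1-\alpha}/(\alpha(1-\alpha))$. Let $K=\{\pi\in\Delta(A):\pi_i\ge\gamma\text{ for all }i\}$, and write $\ell^t_i=1-R(i,b_t)$ for the losses. The *floored learner* starts from the uniform policy and updates by

$$\hat\ell^t_i=\frac{\ell^t_i\,1[a_t=i]}{\pi^t_i+\gamma},\qquad \pi^{t+1}=\arg\min_{\pi\in K}\ \big\{\eta\,\pi\cdot\hat\ell^t+D(\pi,\pi^t)\big\}.\tag{2}$$

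It uses only $k$, $\epsilon$ and its own payoffs. Throughout its analysis we put

$$\lambda=\kappa^2T/k,\qquad\text{so that}\qquad \lambda/\gamma=\kappa T.$$

The following basic property holds on every interval. Its failure probability falls rapidly as the comparison policy spreads out.

**Lemma 1** *There is an event $\mathcal E$ of probability at least $1-e^{-\lambda}$ with the following property. Let $I=(s,s']\subseteq(0,T]$ be a fixed interval, and let $u\in\Delta(A)$ be determined by the game and the first $s$ rounds. Suppose that $\lambda\ge4\ln(1/\kappa)$, or that $s=0$ and $\lambda\ge2+\ln k$. Then*

$$P\big(\mathcal E\text{ and }\mathcal R_I(u)>8\kappa T\big)\le\exp(-\lambda/\|u\|_\infty).$$

**Proof :** Let $\omega^t\in[0,1]^A$ be determined before round $t$. We first recall a form of the concentration lemma of Neu (2015): for $y>0$,

$$P\Big(\sum_{t\le T}\omega^t\cdot(\hat\ell^t-\ell^t)>y/\gamma\Big)\le e^{-y}.\tag{3}$$

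To see this, put $q=\gamma\omega^t_{a_t}\ell^t_{a_t}/\pi^t_{a_t}$. Then $\gamma\,\omega^t\cdot\hat\ell^t\le q/(1+q)\le\ln(1+q)$. Given the past and $b_t$, the mean of $q$ is $\gamma\,\omega^t\cdot\ell^t$. Hence $\exp(\gamma\sum_t\omega^t\cdot(\hat\ell^t-\ell^t))$ is a supermartingale, and Markov's inequality gives (3).

Let $\mathcal E$ be the complement of the event in (3) for $\omega^t=\mathbf 1$ and $y=\lambda$. On $\mathcal E$ we have $\gamma\sum_{t\le T}\mathbf 1\cdot\hat\ell^t\le\kappa T+\lambda\le2\kappa T$.

Let $v=(1-\kappa)u+\gamma\mathbf 1\in K$. The optimality condition for (2) gives

$$\eta\,\hat\ell^t\cdot(\pi^t-v)\le D(v,\pi^t)-D(v,\pi^{t+1})+\big[\eta\,\hat\ell^t\cdot(\pi^t-\pi^{t+1})-D(\pi^{t+1},\pi^t)\big].$$

A coordinate that increases contributes at most zero to the bracket. For a coordinate that decreases, the second derivative of $\Psi$ is at least $(\pi^t_i)^{-1-\alpha}$ between the old and new values. So the bracket is at most $\frac{\eta^2}{2}\sum_i(\pi^t_i)^{1+\alpha}(\hat\ell^t_i)^2$. Using $\pi^t\cdot\hat\ell^t\le1$ and $y^\alpha\le1+y$,

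$$\frac\eta2\sum_i(\pi^t_i)^{1+\alpha}(\hat\ell^t_i)^2\le\frac\gamma2\sum_i(k\pi^t_i)^\alpha\hat\ell^t_i\le\frac\gamma2\mathbf 1\cdot\hat\ell^t+\frac\kappa2 .$$

Also $\ell^t_{a_t}=(\pi^t+\gamma\mathbf 1)\cdot\hat\ell^t$ and $v\cdot\hat\ell^t\le(u+\gamma\mathbf 1)\cdot\hat\ell^t$. Summing over $I$ gives

$$\mathcal R_I(u)\le\sum_{t\in I}u\cdot(\hat\ell^t-\ell^t)+\frac{D(v,\pi^{s+1})}{\eta}+\frac{5\gamma}2\sum_{t\in I}\mathbf 1\cdot\hat\ell^t+\frac{\kappa T}2.\tag{4}$$

On $\mathcal E$ the last two terms total at most $5.5\kappa T$. For the second term,

$$D(v,\pi)=\frac{\sum_i\pi_i^{1-\alpha}}{1-\alpha}+\frac{\sum_iv_i\pi_i^{-\alpha}}{\alpha}-\frac{\sum_iv_i^{1-\alpha}}{\alpha(1-\alpha)}\le2k^\alpha+\frac{\max_i\pi_i^{-\alpha}-1}{\alpha}.$$

If $\pi\in K$, then $\pi_i^{-\alpha}\le ek^\alpha$, so this is at most $4k^\alpha\ln(1/\kappa)$. If $\pi$ is uniform, it is at most $k^\alpha(2+\ln k)$. Under either hypothesis, the second term of (4) is thus at most $\lambda/\gamma=\kappa T$.

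Finally, apply (3) with $\omega^t=u/\|u\|_\infty$ on $I$ and $\omega^t=0$ elsewhere. The first term of (4) exceeds $\kappa T$ with probability at most $\exp(-\lambda/\|u\|_\infty)$. ∎

## Stationary and Converging Opponents

If a good comparison policy can be named in advance, neither $\ln k$ nor $n$ is needed. The next statement is routine, and we include it to isolate the difficult case. Its first part covers eventually stationary opponents as well as converging ones.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for $\epsilon,\delta\in(0,1/2]$, a fixed round $t_0\ge0$, and*

$$T\ge C\Big(\frac{t_0}{\epsilon}+\frac{k}{\epsilon^2}\ln\frac1{\epsilon\delta}\Big).$$

*If $\|\rho^t-\rho^{t_0+1}\|_1\le\epsilon/21$ for all $t>t_0$, the floored learner achieves $\bar x\ge V_{\max}-\epsilon$ with probability at least $1-\delta$, where $V_{\max}=\sup_{t>t_0}\max_i(\mathbf R\rho^t)_i$. Against arbitrary opponents it achieves $\bar x\ge V_{MM}-\epsilon$ with probability at least $1-\delta$.*

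**Proof :** Choose $C$ so that $t_0\le\kappa T$ and $\lambda\ge4\ln(1/\kappa)+\ln(3/\delta)$. Let $i$ be a best response to $\rho^{t_0+1}$. It is determined by the first $t_0$ rounds, and $(\mathbf R\rho^t)_i\ge V_{\max}-2\kappa$ for all $t>t_0$.

Except with probability $e^{-2\kappa^2T}\le e^{-\lambda}$, the realized total of $i$ on $(t_0,T]$ is at least the sum of these means minus $\kappa T$. Lemma 1 on that interval then gives $\bar x\ge V_{\max}-12\kappa$, except with total probability $3e^{-\lambda}$.

For the second claim, apply Lemma 1 on $(0,T]$ to a minimax policy. ∎

## Arbitrary Opponents

For $V_{ODMM}$ and $V_H$ the comparison policy depends on the whole run. The opponents can arrange for the winner to be an action whose estimates were unlucky. The usual remedy is a union bound over all $k$ actions.

We avoid it by keeping a short list of leading actions in the analysis. While the eventual winner is off the list, it is enough to compete with the list's average. Once the winner enters the list, it is one of only a few candidates for the remaining rounds.

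**Theorem 2** *There is an absolute constant $C$ such that the following holds for $k,n\ge2$, $\epsilon,\delta\in(0,1/2]$ and $T\ge Ck\Lambda/\epsilon^2$. In every game and against all opponents, with probability at least $1-\delta$ the floored learner achieves*

$$\bar x\ge\max\{V_{ODMM},V_H\}-\epsilon.$$

**Proof :** Let $s_0=\lceil\ln(2k)/\kappa^2\rceil$ and $d=\lceil ns_0\ln k\rceil$. Then $\ln d=O(\ln(n\ln k/\epsilon))$, so for a suitable $C$ we have

$$\lambda\ge6\ln(\min\{k,d\}/\delta).$$

We show that $\max_i\mathcal R_{(0,T]}(i)\le20\kappa T$ except with probability $\delta/2$. The theorem then follows from (1) with $\xi=\kappa$, because $ke^{-2k\lambda}\le\delta/2$.

If $k\le d$, apply Lemma 1 with $s=0$ to each action. The failure probability is at most $(k+1)e^{-\lambda}\le\delta/2$.

Now suppose $d<k$. Since $d\ge1/\kappa$, we have $\lambda\ge4\ln(1/\kappa)$. Let $\mathcal N$ be the set of empirical distributions of $s_0$ joint actions, so that $|\mathcal N|\le k^{(n-1)s_0}\le e^d$. For each $\rho\in\Delta(B)$, some $\tilde\rho\in\mathcal N$ satisfies $\|\mathbf R(\rho-\tilde\rho)\|_\infty\le\kappa$. Indeed, a sample of size $s_0$ from $\rho$ fails with probability at most $2ke^{-2s_0\kappa^2}<1$. Let $u_{\tilde\rho}$ be uniform on the $d$ best actions against $\tilde\rho$. All ties are broken in a fixed order.

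Let $L=\lceil1/\kappa\rceil\le d$, and place checkpoints at $t_j=\lfloor jT/L\rfloor$ for $0\le j\le L$. Consecutive checkpoints are at most $2\kappa T$ apart. For $j\ge1$, let $C_j$ contain the $d$ actions with the largest values of $\sum_{t\le t_j}R(i,b_t)$. Consider the inequalities

$$\mathcal R_{(0,t_j]}(u_{\tilde\rho})\le8\kappa T\qquad(1\le j\le L,\ \tilde\rho\in\mathcal N),\tag{5}$$

$$\mathcal R_{(t_j,T]}(i)\le8\kappa T\qquad(1\le j\le L,\ i\in C_j).\tag{6}$$

We have $\|u_{\tilde\rho}\|_\infty=1/d$, and $C_j$ is determined by the first $t_j$ rounds. By Lemma 1, all these inequalities hold except with probability

$$e^{-\lambda}+Le^{d}e^{-\lambda d}+Lde^{-\lambda}\le5d^2e^{-\lambda}\le\delta/2 .$$

Assume that they hold. Fix $j\ge1$. Let $\bar\rho$ be the empirical distribution of $b_1,\dots,b_{t_j}$, let $\tilde\rho\in\mathcal N$ approximate it, and let $u^*$ be uniform on $C_j$. For $i\notin C_j$,

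$$u_{\tilde\rho}\mathbf R\bar\rho\ \ge\ u_{\tilde\rho}\mathbf R\tilde\rho-\kappa\ \ge\ u^*\mathbf R\tilde\rho-\kappa\ \ge\ u^*\mathbf R\bar\rho-2\kappa\ \ge\ (\mathbf R\bar\rho)_i-2\kappa.$$

Together with (5), this gives

$$\mathcal R_{(0,t_j]}(i)\le10\kappa T\qquad\text{for all }i\notin C_j.\tag{7}$$

Take any action $i$. If it belongs to no $C_j$, use (7) with $j=L$. Otherwise let $j$ be the first index with $i\in C_j$. The regret relative to $i$ is at most $10\kappa T$ on $(0,t_{j-1}]$, by (7) or because that interval is empty. It is at most $2\kappa T$ on $(t_{j-1},t_j]$, and at most $8\kappa T$ on $(t_j,T]$ by (6). These sum to $20\kappa T$. ∎

This improves on $k\ln(k/\delta)/\epsilon^2$ by an unbounded factor whenever $n$, $1/\epsilon$ and $1/\delta$ are all $k^{o(1)}$. The next two sections show that every remaining term is necessary.

## A Hard Game

We want opponents who can favor many actions at once without affecting the others. One column for each favored set would need far more than $k$ columns. Mixing $m$ columns that each favor one action would divide the bonus by $m$. We instead use two families of columns. The first creates the bonus together with many side effects. The second cancels all the side effects with little total weight.

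Let $k$ be large and put $m_0=\lceil\sqrt{\ln k}\rceil$. Let $r$ be the largest integer with $k':=m_04^r\le k/8$, so that $k'>k/32$. Split $r=r_1+\dots+r_{m_0}$ into integers as evenly as possible. Each $r_j$ is of order $\sqrt{\ln k}$, so for large $k$,

$$2^{-r_j}\le\theta:=\frac1{4m_0^2}.$$

Let $G=G_1\times\dots\times G_{m_0}$, where $G_j=\mathbb F_2^{r_j}\times\mathbb F_2^{r_j}$. If the $j$th block of $y\in G$ is $(p,q)$, put $\beta_j(y)=(-1)^{p\cdot q}$. For a set $J$ of blocks let $\beta_J=\prod_{j\in J}\beta_j$, and let $\beta$ be the product over all blocks.

Label $k'$ of the learner's actions by the pairs $(g,v)$ with $1\le g\le m_0$ and $v\in G$. Call these actions *active*, and call $g$ the *group* of $(g,v)$. A *pattern* is one of the following vectors in $\{-1,0,1\}^A$.

- For $y\in G$, the vector $X_y(g,v)=\beta_g(y)(-1)^{v\cdot y}$, which is zero on inactive actions.
- For $1\le j\le m_0$ and $c\in G$, the vectors $\pm Y_{j,c}$, where $Y_{j,c}(g,v)=1[g=j]\,\beta(v+c)$. These are also zero on inactive actions.
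- The zero vector.
- The *pointer*. Each opponent except the first names one of the learner's $k$ actions, and the pointer is the indicator of the named set.

There are $4^r+2k'+2\le4k'$ patterns.

**Definition 4** *In the game $\mathcal G_{k,n}$, the first opponent chooses a pattern $f$ and a sign $s\in\{-1,1\}$. The learner's action $i$ pays $(1+f_i)/2$ if $f_i\neq0$, and $(1+s)/2$ otherwise.*

This uses at most $8k'\le k$ actions of the first opponent, and any others are duplicates. All of the learner's payoffs are 0 or 1. The opponents' payoffs may be fixed arbitrarily. In particular, $\mathcal G_{k,2}$ can be constant-sum.

**Lemma 2** *Let $0<\sigma\le1/4$, and let $S$ be a set of active actions satisfying at least one of these conditions:*

*(a) $S$ has at most one action in each group;*

*(b) $|S|\le1/(2\sigma)$;*

*(c) $|S|\le n-2$.*

*Then there is a joint policy $\rho_S$, in which only the first opponent randomizes, such that*

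$$\mathbf R\rho_S=\tfrac12\mathbf 1+\sigma\mathbf 1_S.$$

**Proof :** The first opponent chooses the sign uniformly, so pattern $f$ gives expected payoffs $(\mathbf 1+f)/2$. It suffices to write $2\sigma\mathbf 1_S$ as a convex combination of patterns. For empty $S$, use the zero vector. In case (c), the other opponents name the members of $S$, and the first plays the pointer with probability $2\sigma$ and the zero vector otherwise.

Define the *cost* of a vector as the least total weight of a nonnegative combination of the $X_y$ and $\pm Y_{j,c}$ that equals it. Cost is subadditive. Spare probability can be put on the zero vector, so it is enough to show that $\mathbf 1_S$ has cost at most $1/(2\sigma)$.

For uniform $p,q\in\mathbb F_2^{r_j}$ and fixed $p',q'$, direct summation gives

$$E(-1)^{p\cdot q+p'\cdot p+q'\cdot q}=2^{-r_j}(-1)^{p'\cdot q'},\qquad E(-1)^{p\cdot q+(p+p')\cdot(q+q')}=1[p'=q'=0].$$

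Let $\phi_J(v)=E_{y\in G}[\beta_J(y)(-1)^{v\cdot y}]$, and let $v_j$ denote the $j$th block of $v$. Applying the two identities block by block,

$$\phi_J(v)=\prod_{j\in J}2^{-r_j}\beta_j(v)\prod_{j\notin J}1[v_j=0]=\Big(\prod_{j\in J}2^{-r_j}\Big)E_c\big[\beta(c)\beta(v+c)\big],\tag{8}$$

where $c$ is uniform among the elements of $G$ that vanish on the blocks in $J$.

Equation (8) has two consequences. First, $|\phi_J|\le\theta^{|J|}$. Second, any translate of $\pm\phi_J$, placed on one group and extended by zero, has cost at most $\theta^{|J|}$. For $J=\emptyset$ this says that the indicator of one active action has cost at most 1, which proves case (b).

In case (a), write $S=\{(g,v^g):g\in\Gamma\}$. For $J\subseteq\Gamma$ put $v^J=\sum_{g\in J}v^g$. Give $X_y$ the nonnegative weight

$$W(y)=\frac1{|G|}\prod_{g\in\Gamma}\big(1+\beta_g(y)(-1)^{v^g\cdot y}\big)=\frac1{|G|}\sum_{J\subseteq\Gamma}\beta_J(y)(-1)^{v^J\cdot y}.$$

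The total weight is $\sum_{J\subseteq\Gamma}\phi_J(v^J)\le(1+\theta)^{m_0}$. Writing $\triangle$ for symmetric difference, the resulting vector is

$$\sum_yW(y)X_y(g,v)=\sum_{J\subseteq\Gamma}\phi_{J\triangle\{g\}}(v+v^J).\tag{9}$$

Fix a group $g$. The term $J=\{g\}$ occurs exactly when $g\in\Gamma$. It equals $1[v=v^g]$, which is the part of $\mathbf 1_S$ on that group. In the other terms of (9), the sets $J\triangle\{g\}$ are distinct and nonempty. By (8), these terms can be cancelled on group $g$, without changing other groups, at cost at most $(1+\theta)^{m_0}-1$.

Since $(1+\theta)^{m_0}\le e^{1/(4m_0)}\le1+1/(2m_0)$, the cost of $\mathbf 1_S$ is at most

$$1+\frac1{2m_0}+m_0\cdot\frac1{2m_0}\le2\le\frac1{2\sigma}.\qquad ∎$$

Conditions (a), (b) and (c) will account for the terms $\ln\ln k$, $\ln(1/\epsilon)$ and $\ln n$ respectively.

## Arbitrary Opponents in a Known Game

In this section the learner may know every payoff matrix and the horizon. During play it observes only its own actions and payoffs.

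**Theorem 3** *There are absolute constants $c>0$ and $k_0$ such that the following holds. Let $k\ge k_0$, $n\ge2$, $\epsilon,\delta\in(0,1/20]$ and $T=\lceil ck\Lambda/\epsilon^2\rceil$. For every learner in $\mathcal G_{k,n}$ under Assumptions 1, 2 and 4, there are opponents against which*

$$P\big(\bar x<\min\{V_{ODMM},V_H\}-\epsilon\big)>\delta.$$

The opponents withdraw a bonus once the learner has used it often. A single favored action that is overlooked then keeps $V_{ODMM}$ high, while the learner earns little. The next lemma bounds the chance of overlooking one.

**Lemma 3** *Consider a game with payoffs in $\{0,1\}$, and $m$ disjoint groups of $w\ge64$ actions each. Let $0<\sigma\le1/4$. Suppose that for every set $S$ formed by taking at most one action from each group, some $\rho_S$ satisfies $\mathbf R\rho_S=\frac12\mathbf 1+\sigma\mathbf 1_S$. If $T\ge\max\{8m,32/\sigma^2\}$, then for every learner there are opponents, using only the policies $\rho_S$, for which*

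$$P(\bar x\le V_{ODMM}-\sigma/2)\ge\frac18\min\Big\{1,\ \frac m{11}e^{-48\sigma^2T/(mw)}\Big\}.$$

**Proof :** Let $N=\lfloor8T/(mw)\rfloor+1$. Draw $S$ by treating the groups independently: leave a group empty with probability $1/2$, and otherwise take a uniform member. In round $t$ the opponents play $\rho_{S_t}$, where $S_t$ contains the members of $S$ played fewer than $N$ times so far.

Let $h=(a_t,x_t)_{t\le T}$ be the learner's record. Let $Z_i(h)$ be the product of $1+2\sigma(2x_t-1)$ over the first $N$ plays of $i$, or over all its plays if there are fewer. Payoffs are binary, so their conditional laws are determined by their means. Hence, for an action $i$ in a group that $S$ leaves empty, the joint law of the set and the record satisfies

$$P(S\cup\{i\},h)=\frac{Z_i(h)}{w}P(S,h).\tag{10}$$

Put $z=\frac18(1-4\sigma^2)^N$. Let $U(h)$ contain the actions in the groups that are played fewer than $N$ times and have $Z_i(h)\ge z$. Let $M$ count the members of $U(h)$ in groups that $S$ leaves empty.

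Given $S$, each payoff of an action $i\notin S$ is a fair coin conditionally on the past. So each factor of $1/Z_i$ has conditional mean $(1-4\sigma^2)^{-1}$. There are at most $N$ factors, so $E[1/Z_i\mid S]\le(1-4\sigma^2)^{-N}$. Markov's inequality gives $P(Z_i<z\mid S)\le1/8$. Also, at most $T/N<mw/8$ actions are played $N$ or more times. Therefore

$$E[M]\ge\frac{mw}2\cdot\frac78-\frac{mw}8=\frac5{16}mw.$$

Let $F$ be the event $\bar x\le\frac12+\frac\sigma2$, which depends only on $h$. The learner receives a bonus in at most $mN\le8T/w+m\le T/4$ rounds. The Azuma–Hoeffding inequality gives $P(F^c)\le e^{-T\sigma^2/8}<1/16$.

Let $H$ be the event that $F$ holds and $S\cap U(h)\ne\emptyset$. On $H$, some action has mean $\frac12+\sigma$ in every round. Thus $\bar x\le V_{ODMM}-\sigma/2$ on $H$.

Take $(S,h)\in F\setminus H$ and one of the $M$ actions $i\in U(h)$ in an empty group. Then $(S\cup\{i\},h)\in H$. This map is injective, since $i$ is the only member of $(S\cup\{i\})\cap U(h)$. Summing (10), and using $M\le mw$,

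$$P(H)\ge\frac zwE[M\,1_{F\setminus H}]\ge mz\Big(\frac5{16}-\frac1{16}-P(H)\Big).$$

It follows that $P(H)\ge mz/(4+4mz)\ge\frac18\min\{1,mz\}$.

For $\sigma\le1/4$ we have $1-4\sigma^2\ge\max\{3/4,e^{-6\sigma^2}\}$, so $z\ge\frac1{11}e^{-48\sigma^2T/(mw)}$. The claimed bound holds on average over $S$, and hence for some fixed $S$. ∎

**Proof of Theorem 3 :** Take $c=10^{-7}$. Take $k_0$ large enough for the construction, for $m_0\ge1600$, and for the estimates below. Put

$$\sigma=5\epsilon,\qquad\mu=\max\{m_0,\ n-2,\ \lfloor1/(2\sigma)\rfloor\},\qquad m=\min\{\mu,\lfloor\sqrt k\rfloor\}\ge m_0.$$

If $m=m_0$, use the groups of $\mathcal G_{k,n}$ and Lemma 2(a). Otherwise, form any $m$ disjoint groups of $\lfloor k'/m\rfloor$ active actions and use Lemma 2(b) or (c). In both cases the group size $w$ satisfies $mw\ge k/64$ and $w\ge64$. Since $T\ge ck/\epsilon^2$, we also have $T\ge\max\{8m,32/\sigma^2\}$. So Lemma 3 applies.

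Each of $n$, $\ln k$ and $1/\epsilon$ is at most $\mu^2$. Hence $\min\{k,n\ln k/\epsilon\}\le m^6$, and $\Lambda\le6\ln(m/\delta)$. Using $T\le2ck\Lambda/\epsilon^2$,

$$\frac{48\sigma^2T}{mw}\le48\cdot25\cdot64\cdot12\,c\ln\frac m\delta\le\frac12\ln\frac m\delta .$$

Lemma 3 now gives

$$P(\bar x\le V_{ODMM}-2.5\epsilon)\ge\frac18\min\Big\{1,\frac{\sqrt{m\delta}}{11}\Big\}>2\delta,$$

where the last step uses $m\ge1600$ and $\delta\le1/20$.

By (1), $V_{ODMM}\le V_H+\epsilon$ except with probability $ke^{-2\epsilon^2T}\le k\delta^{2ck}\le\delta$. So with probability greater than $\delta$, the average payoff is more than $\epsilon$ below both targets. ∎

Theorems 2 and 3 together give the learning time $\Theta(k\Lambda/\epsilon^2)$ for either target. The game $\mathcal G_{k,n}$ does not depend on $\epsilon$, $\delta$ or the learner.

## Observed Opponents

With Assumptions 1 and 3 together, the learner can compute the payoff of every action. Multiplicative weights (Freund & Schapire 1999) and the Azuma–Hoeffding inequality then give a learning time of $O(\ln(k/\delta)/\epsilon^2)$. Without Assumption 1, two spare players can make the observed actions useless.

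**Corollary 1** *Let $k\ge k_0$, $n\ge4$ and $\epsilon,\delta\in(0,1/20]$. Let $T=\Theta(k\Lambda/\epsilon^2)$ be the horizon in Theorem 3 for $n-2$ players, and suppose that $T\le k^2$. For every learner under Assumptions 2, 3 and 4, there are an $n$-player game and opponents for which the conclusion of Theorem 3 holds.*

**Proof :** Give all opponents payoff zero. Two of them act as a clock, announcing the round number $t$ through their $k^2$ joint actions. Identify the joint actions of the others with $\mathbb Z_k^{n-3}$. For each clock value $t$, draw an independent uniform $p_t\in\mathbb Z_k^{n-3}$. Define the learner's matrix by

$$R'(a,(b,t))=R(a,b-p_t),$$

where $\mathbf R$ is the matrix of $\mathcal G_{k,n-2}$.

Whenever the opponents in $\mathcal G_{k,n-2}$ would play $b_t$, let them play $b_t+p_t$. The payoffs and both targets are unchanged. The observation $b_t+p_t$ is uniform and independent of $a_t$, $b_t$ and the earlier rounds. A learner in $\mathcal G_{k,n-2}$ can therefore simulate the given learner by drawing these observations itself. Apply Theorem 3 to the simulating learner, and then fix the $p_t$ by averaging. ∎

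## Conclusion

For large $k$ and $\epsilon,\delta\le1/20$, we have determined the worst-case time to approach the ODMM value from payoffs alone, up to absolute constants. The $k\ln k$ in the guarantee of Banerjee and Peng is the right order for a bound that ignores the number of players. With a fixed number of players and fixed $\epsilon,\delta$, it can be lowered to $k\ln\ln k$ and no further, even if the learner is given every payoff matrix.

We count rounds rather than computation. We have not optimized constants, and our $k_0$ is very large. Corollary 1 needs at least four players and a horizon of at most $k^2$, so we do not determine the value of observing the opponents outside that range.
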